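# Joint Large Deviations of Uniform-Kernel Regression Estimates over Connected Classes of Curves: a Universal Rate for Two Estimates, None for Three

Claude

*Autonomous unpublished manuscript*

> **Abstract** - We determine how far the uniform Chernoff-type theorem for the $l$-indexed Nadaraya-Watson estimator extends to several index functions at once. We use the uniform kernel on a compact connected class, under small ball, entropy and exponential moment conditions. For two estimates and attainable error levels, we find the exact exponent of the joint uniform errors. It is free of the geometry of the space, but it can be smaller than the pointwise rate functions predict. For three estimates, small ball probabilities and conditional laws no longer determine the exponent, and the limit may fail to exist. Finally, under $q$-dimensional standard Gaussian noise, we study the event that every unit linear combination of $q$ estimates has uniform error above $\lambda$. When $q\lambda\log(2q)\le1$, its exponent is of order $q^2\lambda^2$ for every design of fixed fractal dimension $\alpha\ge1$, and of order $q\lambda^2$ for Brownian curves over a Sobolev-type class. These are the two extreme possible orders.

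## 1. INTRODUCTION

Kernel regression on functional data is usually analysed through two ingredients: the probability that the covariate falls in a small ball, and the conditional law of the response. We refer to Ferraty and Vieu (2006) for the general theory. These ingredients determine the known large deviation exponents, including those of the error taken uniformly over a class of curves. This paper locates the point at which they cease to be sufficient.

Let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)$. The covariate $X$ has law $\mu$ on a separable semi-metric space $(\mathcal E,d)$, in which points at distance zero are identified. The response $Y$ is real, or takes values in any standard Borel space. Write $B(x,h)$ for the closed ball. For an index function $l$, the regression function $r^l(x)=\mathbb E(l(Y)\mid X=x)$ is estimated, with the uniform kernel and bandwidth $h=h_n$, by
$$\hat r_n^l(x)=\frac{\sum_{i=1}^n l(Y_i)\mathbf 1_{B(x,h)}(X_i)}{\sum_{i=1}^n\mathbf 1_{B(x,h)}(X_i)}.$$
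We count the error as zero when the ball is empty (see Remark 2.2). For a class $\mathcal C\subset\mathcal E$, put
$$M_n(l)=\sup_{x\in\mathcal C}\big(\hat r_n^l(x)-r^l(x)\big),\qquad \|\hat r_n^l-r^l\|_{\mathcal C}=\max\{M_n(l),M_n(-l)\}.$$

Louani and Ould Maouloud (2011) use the index $l$ to cover many estimates built from one sample, such as conditional means and conditional probabilities. Their uniform theorem treats one index at a time, and identifies the exponent of the uniform error with the smallest pointwise exponent. Our aim is to find out how far this extends to the joint behaviour of $M_n(l_1),\dots,M_n(l_k)$.

The new feature is that the suprema can be reached in balls that overlap partially. An error is cheaper when its ball holds few observations, and overlapping balls share the cost of this shortage. Under the hypotheses of Section 2, this leads to a universal formula for $k=2$. We show by example that none exists for $k=3$. Under Gaussian noise, we then measure the effect of the geometry on a whole linear space of indices.

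For finite dimensional covariates, large deviations of the Nadaraya-Watson estimator were studied by Louani (1999) and Joutard (2006). Mokkadem, Pelletier and Thiam (2008) treat vector responses at one fixed point. For functional covariates, uniform statements are given by Cherfi (2011) and by Louani and Ould Maouloud (2011), and moderate deviations by Liu and Zhao (2013). These works concern one point or one supremum, and we know of no earlier result on joint exponents of several suprema of this estimator. The closest in spirit is Adler and Samorodnitsky (2017), where a Gaussian field is required to be high on one set and lower on another.

Our proofs borrow the linearization of the ratio from Louani (1999). We also use chaining, and Šidák's inequality in the manner of Gluskin (1989). For disjoint balls, the order $q^2$ found below reduces to classical convex geometry; see Ball and Pajor (1990).

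## 2. RESULTS

Let $\mathcal N(\nu,\mathcal C,d)$ be the least number of balls of radius $\nu$, centred in $\mathcal C$, that cover $\mathcal C$. From now on, $l$ is the vector of the index functions under study, and $r=r^l$. We use the following assumptions.

**(A1)** The class $\mathcal C$ is compact and connected, with positive diameter.

**(A2)** There are a positive function $\phi$ with $\phi(0+)=0$ and a positive continuous function $f$ on $\mathcal C$ such that $\mu(B(x,u))/\phi(u)\to f(x)$ uniformly on $\mathcal C$ as $u\to0$.

**(A3)** We have $h\to0$ and $m:=n\phi(h)\to\infty$. For some $\nu=\nu_n\in(0,h)$,
$$\phi(h\pm\nu)/\phi(h)\to1\qquad\text{and}\qquad\log\mathcal N(\nu,\mathcal C,d)=o(m).$$

**(A4)** For a version $\mathbb P_z$ of the law of $Y$ given $X=z$, and for every $t$, the map $z\mapsto\mathbb E_ze^{\langle t,l(Y)\rangle}$ is finite and continuous on $\mathcal E$.

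**Discussion of hypotheses.** Condition (A2) is the usual small ball factorization, and (A4) is a local Cramér condition. Condition (A3) allows the balls to be bracketed by $e^{o(m)}$ pairs of sets. It differs from the entropy condition of Louani and Ould Maouloud, whose theorem we do not use. Connectedness lets one ball slide gradually off another.

**Example 1.** Let $X\in\mathbb R^D$ have a continuous density that is positive on a class satisfying (A1), and let $d$ be given by a norm. Take for $\phi(h)$ the volume of a ball of radius $h$, and $\nu=h^2$. Then (A2) and (A3) hold if $h\to0$ and $nh^D/\log(1/h)\to\infty$.

**Example 2.** Let $X$ be Brownian motion in $L_2[0,1]$, with Karhunen-Loève basis $(\varphi_j)$ and Cameron-Martin space $\mathbb H$. Take
$$\mathcal C=\Big\{\sum_jc_j\varphi_j:\ \sum_jj^4c_j^2\le1\Big\},\qquad\phi(u)=\mu(B(0,u)),\qquad h=(\log n)^{-1/2}.$$
The facts on Gaussian measures used here can be found in Li and Shao (2001). Put $f(x)=\exp(-\|x\|_{\mathbb H}^2/2)$. By the Cameron-Martin formula, $\mu(B(x,u))/\phi(u)=f(x)F_u(x)$ with $F_u$ convex on $\mathbb H$. Moreover $F_u\to1$ pointwise, and $0\le F_u\le1/f$ by Anderson's inequality. The $F_u$ are therefore equi-Lipschitz on bounded sets. Since $\mathcal C$ is compact in $\mathbb H$, (A2) follows.

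The function $\log\phi$ is concave and equivalent to $-1/(8u^2)$ at zero. With $\nu=h^4$, this gives
$$\log\frac{\phi(h+\nu)}{\phi(h-\nu)}\le\frac{2\nu|\log\phi(h/2)|}{h/2-\nu}\to0.$$
Finally $m=n^{7/8+o(1)}$, while truncating the series bounds $\log\mathcal N(\nu,\mathcal C,d)$ by a power of $\log n$. Thus (A1)-(A3) hold. $\Box$

For events $E_n$, let $\underline R(E_n)$ and $\overline R(E_n)$ be the lower and upper limits of $-m^{-1}\log\mathbb P(E_n)$. We write $R(E_n)$ when they agree. All our bounds go through measurable events, so $\mathbb P$ may be read as outer probability.

Put $f_*=\min_{\mathcal C}f$. Given levels $\lambda_j>0$, set
$$\xi_j^x=l_j(Y)-r^{l_j}(x)-\lambda_j,\qquad v_x(S,t)=1-\mathbb E_x\exp\Big\{\sum_{j\in S}t_j\xi_j^x\Big\}.$$
The levels are called *attainable* if $\mathbb P_x(\xi_j^x>0)>0$ for all $j$ and all $x\in\mathcal C$. We begin with one and two estimates.

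**Theorem 2.1.** *Assume (A1)-(A4), and let $\lambda_1,\lambda_2$ be attainable. Then*
$$R(M_n(l_j)>\lambda_j)=\rho_j:=\inf_{x\in\mathcal C}f(x)\sup_{t\ge0}v_x(\{j\},t),$$
*and*
$$R\big(M_n(l_1)>\lambda_1,\ M_n(l_2)>\lambda_2\big)=\min\Big\{\rho_1+\rho_2,\ \inf_{x\in\mathcal C}f(x)J_x\Big\},\tag{1}$$
*where*
$$J_x=\sup_{t_1,t_2\ge0}\min\big\{v_x(\{1\},t)+v_x(\{2\},t),\ v_x(\{1,2\},t)\big\}.$$

The first formula is the one-sided, uniform kernel form of the exponent of Louani and Ould Maouloud. The second is new. Two-sided errors are obtained by minimizing over the signs of the indices. For instance, the cost of leaving a band on both sides has a phase transition.

**Corollary 2.1.** *Assume (A1)-(A3). Let $Y=r(X)+\varepsilon$, with $r$ continuous and $\varepsilon$ standard normal and independent of $X$, and let $l(y)=y$. Let $T=1.839\ldots$ be the real root of $T^3=T^2+T+1$, and put $\lambda_c=\sqrt{2\log T}\approx1.104$. Then*
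$$R\big(M_n(l)>\lambda,\ M_n(-l)>\lambda\big)=\begin{cases}2f_*(1-e^{-\lambda^2/2}),&0<\lambda\le\lambda_c,\\ f_*(1-e^{-2\lambda t_\lambda}),&\lambda>\lambda_c,\end{cases}$$
*where $t_\lambda$ is the unique solution of $e^{t^2/2}=\cosh(\lambda t)$ in $(\lambda,2\lambda)$.*

**Remark 2.1.** If the two errors had to occur at fixed points, equal or distinct, the exponent would be at least $f_*\min\{1,2(1-e^{-\lambda^2/2})\}$. The true exponent is strictly smaller for every $\lambda>\lambda_c$.

The pointwise rate function is known to be bounded by the cost of an empty ball (Mokkadem, Pelletier and Thiam, 2008). On a connected class, the same cost pays for any finite number of errors.

**Proposition 2.1.** *Assume (A1)-(A4). Let $x\in\mathcal C$, and let $O_1,\dots,O_k$ be open sets with $\mathbb P_x(l(Y)-r(x)\in O_j)>0$. Let $E_n$ be the event that, for each $j$, the error $\hat r_n^l-r$ lies in $O_j$ at some point of $\mathcal C$ whose ball is nonempty. Then $\overline R(E_n)\le f(x)$.*

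**Remark 2.2.** By (A2), (A3) and a union bound, some ball centred in $\mathcal C$ is empty with probability at most $e^{-m(f_*+o(1))}$. In view of Proposition 2.1, setting $\hat r_n^l=0$ on empty balls would change none of our exponents.

The remaining results use the following model, which implies (A4).

**(A5)** $l(Y)=r(X)+\varepsilon$, where $r:\mathcal E\to\mathbb R^q$ is continuous and $\varepsilon$ is standard normal in $\mathbb R^q$ and independent of $X$.

For a unit vector $\theta$, put $l_\theta=\langle\theta,l\rangle$. For a set $\Theta$ of unit vectors, put
$$E_n(\Theta,\lambda)=\big\{\|\hat r_n^{l_\theta}-r^{l_\theta}\|_{\mathcal C}>\lambda\ \text{ for every }\theta\in\Theta\big\}.$$

We now show that Theorem 2.1 has no analogue for three estimates. Let $X$ be uniform on $\mathcal E=[0,1]^2$; it may be viewed as a pair of Fourier coefficients of a curve. Take $\mathcal C=[1/3,2/3]^2$ and $h=n^{-1/8}$, and consider
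$$d_1(x,y)=2|x-y|_\infty,\qquad d_2(x,y)=\sqrt\pi\,|x-y|_2,$$
$$d_3(x,y)=\max\big\{|x-y|_2^{1/2},\ \psi(|x-y|_\infty)\big\},$$
where $\psi(u)=\sqrt u\,\big(1+\frac12\sin\log(10-\log u)\big)$ and $\psi(0)=0$.

**Theorem 2.2.** *These three metrics satisfy (A1)-(A3) with $f\equiv1$. For $d_1$ and $d_2$ we have $\phi(u)=u^2$, and for $d_3$ the function $\phi$ is regularly varying of index $4$.*

*Assume (A5) with $q=2$. Let $\Theta$ consist of three unit vectors at mutual angles $2\pi/3$, and let $E_n=E_n(\Theta,\lambda)$. There are $\delta,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$:*

*(i) under $d_1$, $\overline R(E_n)\le\frac87\lambda^2$;*

*(ii) under $d_2$, $\underline R(E_n)\ge(\frac87+\delta)\lambda^2$;*

*(iii) under $d_3$, $\underline R(E_n)<\overline R(E_n)$, so the limit does not exist.*

The models (i) and (ii) have the same data, the same small ball probabilities, the same pointwise rate functions, and covering numbers of the same order. Our last theorem measures the effect of the geometry as the space of indices grows.

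**Theorem 2.3.** *Assume (A1)-(A3) and (A5). Let $\lambda>0$ and $E_n=E_n(S^{q-1},\lambda)$. There are universal constants $c,C>0$ for which the following hold.*

*(i) For every such design,*
$$f_*(1-e^{-q\lambda^2/2})\le\underline R(E_n)\le\overline R(E_n)\le f_*\min\{1,q^2\lambda^2/2\}.$$

*(ii) Suppose that the design has fractal dimension $\alpha\in[1,\infty)$, meaning that $\phi(us)/\phi(s)\to u^\alpha$ as $s\to0$ for every $u>0$. Then*
$$\underline R(E_n)\ge cf_*\min\Big\{1,\ \frac{q^2\lambda^2}{\alpha\log(2\alpha)},\ \frac{q\lambda}{\sqrt\alpha\,\log(2q)}\Big\}.$$

*(iii) Suppose that $\mathcal E=\mathbb R^D\oplus\mathcal E'$ is a Hilbert space with its norm distance, and that $\mathcal C$ contains a neighbourhood of $0$ in $\mathbb R^D$. Let $X=(U,V)$ have independent components, where $U$ has a density that is continuous and positive at $0$, and $V$ is centred Gaussian, possibly zero. Then*
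$$\overline R(E_n)\le Cf(0)\,q\lambda^2\max\{1,q/D\}.$$

**Corollary 2.2.** *In the setting of Theorem 2.3, both $\underline R(E_n)$ and $\overline R(E_n)$ have the following orders, with constants independent of $q$ and $\lambda$:*

*(a) $q^2\lambda^2$, for a design of fractal dimension $\alpha\in[1,\infty)$, when $q\lambda\log(2q)\le1$;*

*(b) $\min\{1,q\lambda^2\}$, for the Brownian design of Example 2, for all $q$ and $\lambda$.*

**Remark 2.3.** Both sides of Theorem 2.3(i) are therefore of the best possible order when $q\lambda\log(2q)\le1$. For a Euclidean design as in Example 1, with $0$ interior to $\mathcal C$, the order in this range is $q\lambda^2\max\{1,q/D\}$, up to the values of $f$ and a factor $\log(2D)$. We do not know whether the logarithms in (ii) are needed. Kernels other than the uniform one are not treated here.

## 3. PROOFS

Put $\Gamma(x)=B(x,h+\nu)\setminus B(x,h-\nu)$. By (A2), (A3) and the triangle inequality,
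$$\sup_{x\in\mathcal C}\mu(\Gamma(x))=o(\phi(h)),\qquad B(x,h)\triangle B(y,h)\subset\Gamma(x)\ \text{ if }d(x,y)\le\nu.\tag{2}$$
By (A4), $\mathbb E_ze^{a|l(Y)|}$ is locally bounded in $z$ for every $a$. By the continuity theorem for Laplace transforms, the law of $l(Y)$ under $\mathbb P_z$ is weakly continuous in $z$, and $r$ is continuous.

Given centres $x_1^n,\dots,x_k^n\in\mathcal C$, write $B_j=B(x_j^n,h)$. For nonempty $S\subset\{1,\dots,k\}$, define the cell
$$A_S=\bigcap_{j\in S}B_j\setminus\bigcup_{j\notin S}B_j.$$
A *pattern* $\pi=((x_j),(p_S))$ is *attained* along a subsequence if, for some centres, $x_j^n\to x_j$ and $\mu(A_S)/\phi(h)\to p_S$ along it. By compactness, every sequence of centres attains a pattern along some subsequence.

For an attained pattern, $\sum_{S\ni j}p_S=f(x_j)$. If $p_S>0$, the points $x_j$, $j\in S$, coincide, and we call this point $x_S$. Put
$$\Psi_\pi(t)=\sum_{S:\,p_S>0}p_S\,v_{x_S}(S,t),\qquad I(\pi)=\sup_{t\in[0,\infty)^k}\Psi_\pi(t).$$

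**Lemma 3.1.** *Assume (A1)-(A4), and let $E_n=\{M_n(l_j)>\lambda_j\text{ for all }j\le k\}$.*

*(a) Every subsequence has a further subsequence along which some pattern $\pi$ is attained and $\underline R(E_n)\ge I(\pi)$.*

*(b) Let the levels be attainable. If $\pi$ is attained along a subsequence and $p_{\{j\}}>0$ for all $j$, then $\overline R(E_n)\le I(\pi)$ along it.*

*Proof.* Suppose that the centres attain $\pi$. Conditioning on $X$ and summing over the cells gives, for $t\in\mathbb R^k$,
$$\mathbb E\exp\Big\{\sum_jt_j\,\xi_j^{x_j^n}\mathbf 1_{B_j}(X)\Big\}=1-\phi(h)\big(\Psi_\pi(t)+o(1)\big).\tag{3}$$

(a) Take a minimal $\nu$-net of $\mathcal C$. Let $\omega_n\to0$ bound the moduli of continuity of the $r^{l_j}$ on $\mathcal C$ at distance $\nu$. For $z$ in the net, put
$$Z_j^z=\xi_j^z\mathbf 1_{B(z,h)}(X)+|\xi_j^z|\mathbf 1_{\Gamma(z)}(X)+\omega_n\mathbf 1_{B(z,h+\nu)}(X).$$
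By (2), $\xi_j^x\mathbf 1_{B(x,h)}(X)\le Z_j^z$ whenever $x\in\mathcal C$ and $d(x,z)\le\nu$. Hence, on $E_n$, there are net points $z_1,\dots,z_k$ such that the sample sum of each $Z_j^{z_j}$ is positive.

There are $e^{o(m)}$ such tuples. For each $n$, choose one for which this event is most probable, and extract a subsequence along which the chosen tuples attain a pattern $\pi$. By (2) and the local bound on exponential moments, (3) remains true with $Z_j^{z_j}$ in place of $\xi_j^{z_j}\mathbf 1_{B_j}(X)$. Markov's inequality gives $\mathbb P(E_n)\le\exp\{-m(\Psi_\pi(t)+o(1))\}$ for every fixed $t\ge0$.

(b) Let $T_n$ be the vector of the sample sums of $\xi_j^{x_j^n}\mathbf 1_{B_j}(X)$, divided by $m$. The function $\Lambda=-\Psi_\pi$ is finite and differentiable on $\mathbb R^k$. By (3) and the Gärtner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $T_n$ satisfies a large deviation principle with speed $m$ and rate $\Lambda^*$. Since $E_n\supset\{T_n\in(0,\infty)^k\}$,
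$$\overline R(E_n)\le\inf_{(0,\infty)^k}\Lambda^*.$$
Fenchel duality gives $\inf_{[0,\infty)^k}\Lambda^*=I(\pi)$. Moreover,
$$\Lambda(t)\ge-\sum_Sp_S+\sum_jp_{\{j\}}\mathbb E_{x_j}\exp\{t_j\xi_j^{x_j}\},$$
so attainability implies $\Lambda^*(1,\dots,1)<\infty$. By convexity, the infima over the open and closed orthants agree. $\Box$

**Lemma 3.2.** *Assume (A1)-(A3). For $x\in\mathcal C$ and $a\in[0,1)$, there are $y_n\in\mathcal C$ with $y_n\to x$ and $\mu(B(x,h)\cap B(y_n,h))/\phi(h)\to af(x)$.*

*Proof.* Fix $x'\ne x$ in $\mathcal C$. By connectedness, $x$ and $x'$ are joined in $\mathcal C$ by a finite chain with steps at most $\nu$. For large $n$, the overlap $\mu(B(x,h)\cap B(y,h))$ goes from $\mu(B(x,h))$ to $0$ as $y$ runs along the chain. By (2), its steps are uniformly $o(\phi(h))$. Let $y_n$ be the first point at which it is at most $a\mu(B(x,h))$. The preceding point has positive overlap, so $d(x,y_n)\le2h+\nu$. $\Box$

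**Proof of Theorem 2.1.** The first formula is Lemma 3.1 with $k=1$.

Let $k=2$. A pattern with $p_{\{1,2\}}=0$ has
$$I(\pi)=\sum_{j=1}^2f(x_j)\sup_{t\ge0}v_{x_j}(\{j\},t).$$
Every such pattern is attained along the whole sequence: use constant centres if $x_1\ne x_2$, and Lemma 3.2 otherwise. The infimum of their costs is $\rho_1+\rho_2$.

Any other pattern has $x_1=x_2=x$ and $p_{\{1,2\}}=af(x)$ with $a\in(0,1]$. Its cost is $f(x)G_x(a)$, where
$$G_x(a)=\sup_{t\ge0}\Big\{(1-a)\big(v_x(\{1\},t)+v_x(\{2\},t)\big)+a\,v_x(\{1,2\},t)\Big\}.$$
The expression in braces is affine in $a$ and concave in $t$. By the minimax theorem, $\min_{[0,1]}G_x=J_x$. Lemma 3.1(a) now shows that $\underline R$ is at least the right side of (1).

Conversely, Lemmas 3.2 and 3.1(b) give $\overline R\le\rho_1+\rho_2$ and $\overline R\le f(x)G_x(a)$ for all $x$ and all $a<1$. As $G_x$ is finite and convex on $[0,1]$, its infimum over $[0,1)$ is also $J_x$. $\Box$

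**Proof of Corollary 2.1.** Here $J_x=J$ does not depend on $x$, and $f_*J\le\rho_1+\rho_2$. By symmetry and concavity we may take $t_1=t_2=t$. Thus $J=\sup_{t\ge0}\min\{A(t),B(t)\}$, where
$$A(t)=2(1-e^{t^2/2-\lambda t}),\qquad B(t)=1-e^{-2\lambda t}.$$
The function $A$ is maximal at $\lambda$, and $B(t)-A(t)$ has the sign of $e^{t^2/2}-\cosh(\lambda t)$. With $y=e^{\lambda^2/2}$, the inequality $A(\lambda)\le B(\lambda)$ reads $(y-1)(y^3-y^2-y-1)\le0$, that is, $\lambda\le\lambda_c$. In that case $J=A(\lambda)$.

Otherwise, note that $B$ increases, while $A$ decreases on $[\lambda,\infty)$ and vanishes at $2\lambda$. The supremum is reached at their unique crossing point in $(\lambda,2\lambda)$. $\Box$

**Proof of Proposition 2.1.** Choose $y_j\in O_j$ in the support of $l(Y)-r(x)$ under $\mathbb P_x$. Choose $\delta>0$ so that $O_j$ contains the ball of radius $3\delta$ around $y_j$.

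Fix $\epsilon\in(0,2^{-k})$. Lemma 3.2 gives centres $x_j^n\to x$ with $\mu(B_j\setminus B(x,h))/\phi(h)\to2^j\epsilon f(x)$. For large $n$, the disjoint sets $F_j=B_j\setminus\bigcup_{i<j}B_i$ then satisfy
$$\mu(F_j)\ge\epsilon f(x)\phi(h),\qquad\mu\Big(\bigcup_jF_j\Big)\le(1+2^{k+1}\epsilon)f(x)\phi(h).$$

Fix an integer $K$. Consider the event that each $F_j$ holds exactly $K^j$ observations, all with $|l(Y_i)-r(x)-y_j|<\delta$. Then $B_j$ holds these $K^j$ observations and at most $\sum_{i<j}K^i$ others, whose values of $l$ are bounded independently of $K$. If $K$ and then $n$ are large, the error at $x_j^n$ lies in $O_j$ for every $j$.

By weak continuity, one observation meets the requirement for $F_j$ with probability at least $c_1\phi(h)$, for some $c_1>0$. With $K_0=\sum_jK^j$, our event has probability at least
$$\binom n{K_0}(c_1\phi(h))^{K_0}\Big(1-\mu\Big(\bigcup_jF_j\Big)\Big)^n\ge\exp\big\{-m\big((1+2^{k+1}\epsilon)f(x)+o(1)\big)\big\}.$$
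Let $\epsilon\to0$. $\Box$

Under (A5), we need one more notion. A *load* on a pattern is a family of vectors $w_S\in\mathbb R^q$. Its *energy* and its *responses* are
$$\mathcal W=\frac12\sum_Sp_S|w_S|^2,\qquad e_j=\frac1{f(x_j)}\sum_{S\ni j}p_Sw_S.$$

**Lemma 3.3.** *Assume (A1)-(A3) and (A5), and let $E_n=E_n(\Theta,\lambda)$.*

*(a) Let $\theta_1,\dots,\theta_k\in\Theta$. Every subsequence has a further subsequence along which a pattern is attained and, after changing the signs of some $\theta_j$,*
$$\underline R(E_n)\ge I:=\sup_{t\ge0}\Psi(t),\qquad\Psi(t)=\sum_Sp_S\Big(1-\exp\Big\{\frac12\Big|\sum_{j\in S}t_j\theta_j\Big|^2-\lambda\sum_{j\in S}t_j\Big\}\Big).\tag{4}$$

*(b) Suppose that a pattern attained along a subsequence carries a load with $\max_j|\langle e_j,\theta\rangle|\ge1$ for all $\theta\in\Theta$. Then $\overline R(E_n)\le\lambda^2\mathcal W$ along that subsequence.*

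*Proof.* Part (a) follows from Lemma 3.1(a) and a union bound over the $2^k$ choices of signs.

For (b), the numbers $N_S$ of observations in the cells satisfy $N_S/m\to p_S$ in probability. Given the covariates, the sums $Z_S$ of the noise over the cells are independent, with laws $N(0,N_S\mathrm{Id})$. For a symmetric set $K$ and $N_S>0$, the Gaussian shift inequality gives
$$\mathbb P(Z_S\in y+K)\ge e^{-|y|^2/(2N_S)}\,\mathbb P(Z_S\in K).$$
Fix $\lambda'>\lambda$ and $\delta>0$. It follows that $|Z_S/m-\lambda'p_Sw_S|<\delta$ and $|N_S/m-p_S|<\delta$ hold for all $S$ with probability at least $\exp\{-m(\lambda'^2\mathcal W+o(1))\}$.

The bias tends to zero because $r$ is continuous. For small $\delta$ and large $n$, the error vector at each $x_j^n$ is then within $(\lambda'-\lambda)/2$ of $\lambda'e_j$, so $E_n$ occurs. Let $\lambda'\downarrow\lambda$. $\Box$

**Proof of Theorem 2.2.** *The hypotheses.* The metrics $d_1$ and $d_2$ are covered by Example 1.

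Write $\psi(u)=\sqrt u\,\omega(\log u)$. On $(-\infty,0]$ we have $\omega\ge1/2$, $|\omega'|\le1/20$ and $|\omega''|\le1/100$. Hence
$$\psi'=u^{-1/2}(\omega/2+\omega')>0,\qquad\psi''=u^{-3/2}(\omega''-\omega/4)<0,$$
and $d_3$ is a metric. A small $d_3$-ball of radius $s$ is the intersection of a disc of radius $s^2$ with a concentric square of half-side $\psi^{-1}(s)$. Both lengths are regularly varying of index $2$. So the area $\phi(s)$ is regularly varying of index $4$, and it is of order $s^4$. Conditions (A1)-(A3) follow, with $\nu=h^2$.

*(i)* Place three squares in a row, each shifted from the last by half a side. This pattern has $p_{\{1\}}=p_{\{1,2\}}=p_{\{2,3\}}=p_{\{3\}}=1/2$. Change the sign of $\theta_2$, so that
$$\langle\theta_1,\theta_2\rangle=\langle\theta_2,\theta_3\rangle=\tfrac12,\qquad\langle\theta_1,\theta_3\rangle=-\tfrac12.\tag{5}$$
Take $\tau^*=(6,4,6)/7$ and $w_S=\sum_{j\in S}\tau_j^*\theta_j$. Then
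$$\langle e_1,\theta_1\rangle=\langle e_3,\theta_3\rangle=\tfrac67+\tfrac14\cdot\tfrac47=1,\qquad\langle e_2,\theta_2\rangle=\tfrac47+\tfrac14\cdot\tfrac{12}7=1.$$
The energy is $\frac12\sum_j\tau_j^*\langle e_j,\theta_j\rangle=8/7$, and Lemma 3.3(b) applies.

*(ii)* Let $\mathcal D$ be the set of vectors $(p_S)$ of cell areas of three discs of unit area. It is compact, because the centres can be confined to a bounded set without changing these areas. By Lemma 3.3(a), it suffices to find $\delta>0$ such that $I\ge(8/7+\delta)\lambda^2$ for all small $\lambda$, all signs and all $p\in\mathcal D$.

Suppose that there is none. Then there are a sequence $\lambda\to0$, fixed signs and vectors $p^\lambda\to p\in\mathcal D$ with $\limsup I/\lambda^2\le8/7$. Put $a_{ij}=\sum_{S\supset\{i,j\}}p_S$. Taking $t=\lambda\tau$ in (4) and passing to the limit gives
$$Q(\tau):=\sum_j\tau_j-\frac12|\tau|^2-\sum_{i<j}a_{ij}\langle\theta_i,\theta_j\rangle\tau_i\tau_j\le\frac87\qquad\text{for all }\tau\ge0.$$
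If the three inner products equal $-1/2$, then $Q(1,1,1)\ge3/2$, which is impossible. Otherwise (5) holds after relabelling. Since $a_{12}+a_{23}=1-p_{\{2\}}+p_{\{1,2,3\}}$, we get
$$Q(\tau^*)=\frac87+\frac{12p_{\{2\}}+18p_{\{1,3\}}+6p_{\{1,2,3\}}}{49}.$$
These three areas must therefore vanish. So disc 2 is covered by discs 1 and 3, and these two have disjoint interiors.

A disc of the same radius as disc 2, but distinct from it, covers less than half of its boundary circle. Hence disc 2 coincides with one of the others, say disc 1. Then $a_{12}=1$ and $a_{13}=a_{23}=0$, which gives $Q(2/3,2/3,1)=7/6>8/7$. This is a contradiction.

*(iii)* Put $u=\psi^{-1}(h)$, so that $h^2=u\,\omega(\log u)^2$. The $d_3$-ball of radius $h$ is a disc when $\omega(\log u)\le1$, and a square when $\omega(\log u)\ge2^{1/4}$. Along $h=n^{-1/8}$, the phase $\log(10-\log u)$ tends to infinity with increments tending to zero. Both cases therefore occur infinitely often. The proofs of (i) and (ii) apply along the two corresponding subsequences. $\Box$

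**Proof of Theorem 2.3(i).** Apply Lemma 3.3(a) to an orthonormal basis $\theta_1,\dots,\theta_q$, with all $t_j=\lambda$. By concavity of $s\mapsto1-e^{-s}$,
$$I\ge\sum_Sp_S(1-e^{-|S|\lambda^2/2})\ge\frac{1-e^{-q\lambda^2/2}}q\sum_S|S|\,p_S\ge f_*(1-e^{-q\lambda^2/2}).$$

Every unit vector $\theta$ satisfies $\max_j|\langle\theta,\theta_j\rangle|\ge q^{-1/2}$. So Proposition 2.1, with $O_j$ the open ball of radius $\lambda$ around $2\lambda\sqrt q\,\theta_j$, gives $\overline R\le f_*$.

By (A1), there are $q$ distinct points of $\mathcal C$ arbitrarily close to a minimizer of $f$. Use them as centres, with the load $w_{\{j\}}=\sqrt q\,\theta_j$. Lemma 3.3(b) gives $\overline R\le f_*q^2\lambda^2/2$. $\Box$

**Proof of Theorem 2.3(ii).** Apply Lemma 3.3(a) to a $1/q$-net $\theta_1,\dots,\theta_k$ of the sphere, along a subsequence realizing $\underline R(E_n)$. Put $\iota=I/f_*$, which is positive. We may assume $\iota\le1/10$. It then suffices to prove
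$$q\lambda\le C\Big(\sqrt{\iota\,\alpha\log(2\alpha)}+\iota\sqrt\alpha\,\log(2q)\Big).\tag{6}$$
Cells with $p_S=0$ are discarded, and $B_j$ now also denotes the set of cells $\{S:S\ni j\}$.

*Step 1: a cheap configuration with large responses.* Since $\Psi$ is bounded above, $\Psi(t)-\frac14\lambda f_*\sum_jt_j$ has a maximizer $t\ge0$. At this point, $\partial_j\Psi\le\lambda f_*/4$ and $\langle t,\nabla\Psi\rangle\ge0$. Put
$$w_S=\sum_{j\in S}t_j\theta_j,\qquad\kappa_S=\exp\Big\{\frac12|w_S|^2-\lambda\sum_{j\in S}t_j\Big\},\qquad\tilde p_S=\kappa_Sp_S.$$
With $H(\kappa)=\kappa\log\kappa-\kappa+1\ge0$, direct substitution gives
$$\sum_Sp_SH(\kappa_S)+\frac12\sum_S\tilde p_S|w_S|^2=\Psi(t)-\langle t,\nabla\Psi(t)\rangle\le I.\tag{7}$$
By Jensen's inequality, $H(\tilde p(B_j)/f(x_j))\le1/10$. Therefore $f(x_j)/2\le\tilde p(B_j)\le2f(x_j)$.

For a function $u$ on the cells, put $e(u)=\sum_S\tilde p_Su(S)w_S$, and let $\|u\|$ be its norm in $L_2(\tilde p)$. Let $\chi_j=\mathbf 1_{B_j}/f(x_j)$. The bound on $\partial_j\Psi$ reads
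$$f(x_j)\langle e(\chi_j),\theta_j\rangle\ge\lambda\tilde p(B_j)-\lambda f_*/4.$$
Together with (7) and the Cauchy-Schwarz inequality, these bounds give
$$\langle e(\chi_j),\theta_j\rangle\ge\lambda/4,\qquad\|\chi_j\|^2\le2/f_*,\qquad|e(u)|\le\sqrt{2I}\,\|u\|.\tag{8}$$

*Step 2: consequences of finite dimension.* Extract a further subsequence so that $d(x_i^n,x_j^n)/h\to\delta_{ij}\in[0,\infty]$. Let $0<\epsilon<1$.

If $\delta_{ij}\le\epsilon$, then $x_i=x_j$. For any $\epsilon'\in(\epsilon,1)$, both balls eventually contain $B(x_i^n,(1-\epsilon')h)$. Hence
$$p(B_i\triangle B_j)\le2f(x_i)\big(1-(1-\epsilon)^\alpha\big)\le2\alpha\epsilon f(x_i).\tag{9}$$

Next, consider indices at mutual $\delta$-distances greater than $\epsilon$, all within distance $3$ of a given index. The balls of radius $\epsilon h/2$ around their centres are eventually disjoint, and lie in a ball of radius $(3+\epsilon/2+o(1))h$. Comparing masses shows that the number of these indices is at most
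$$(1+6/\epsilon)^\alpha\le(7/\epsilon)^\alpha.\tag{10}$$

For $s\ge0$, set $\epsilon_s=\alpha^{-1}\exp(-2^{s+1})$. Sum the inequality $a\kappa\le H(\kappa)+e^a$, with $a=2^s$, over $B_i\triangle B_j$ against $p$. By (7) and (9),
$$\delta_{ij}\le\epsilon_s\quad\Longrightarrow\quad\|\chi_i-\chi_j\|^2\le\eta_{s+1}^2:=2^{-s}\big(\iota+2e^{-2^s}\big)/f_*.\tag{11}$$
Put also $\eta_0^2=2/f_*$.

*Step 3: chaining.* Let $s^*=\lceil2\log_2q\rceil$. For $0\le s\le s^*$, let $T_s$ be a maximal set of indices at mutual distances greater than $\epsilon_s$. For $s\ge1$, give each $j\in T_s$ a parent $j'\in T_{s-1}$ with $\delta_{jj'}\le\epsilon_{s-1}$. Consider the families
$$\mathcal U_0=(\chi_j)_{j\in T_0},\qquad\mathcal U_s=(\chi_j-\chi_{j'})_{j\in T_s}.$$
By (8) and (11), members of $\mathcal U_s$ have norm at most $\eta_s$. Each $\chi_j$ is a sum of one member of each of $\mathcal U_0,\dots,\mathcal U_{s^*}$ and a remainder of norm at most $\eta_{s^*+1}\le1/(q\sqrt{f_*})$.

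If a cell $S$ contains $j$ or its parent, then $j$ is within distance $3$ of any fixed element of $S$. By (10), each cell therefore lies in the support of at most $n_s=(7/\epsilon_s)^\alpha$ members of $\mathcal U_s$.

*Step 4: a direction in which all responses are small.* By (7), the matrix $\sum_S\tilde p_Sw_Sw_S^{\top}$ has trace at most $2I$. Its eigenvectors with eigenvalue at most $4I/q$ thus span a space $F$ of dimension $q'\ge q/2$. Let $\zeta$ be standard normal in $F$.

For $u\in\mathcal U_s$, let $\sigma_u^2$ be the variance of $\langle e(u),\zeta\rangle$. The Cauchy-Schwarz inequality gives two bounds:
$$\sigma_u^2\le\beta_s^2:=\frac{4I\eta_s^2}q,\qquad\sigma_u^2\le\eta_s^2\sum_{S:\,u(S)\ne0}\tilde p_S|w_S|^2.$$
So the numbers $b_u=\sigma_u^2/\beta_s^2$ satisfy $b_u\le1$ and $\sum_{u\in\mathcal U_s}b_u\le n_sq/2$. With $L_s=\log(2^{s+1}n_s)\ge1$,
$$\mathbb P\big(|\langle e(u),\zeta\rangle|>\beta_s\sqrt{2L_s}\big)\le e^{-L_s/b_u}\le b_ue^{-L_s}.$$
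Each of these probabilities is at most $1/2$, and their sum over all $s$ and $u$ is at most $q/2$.

Šidák's (1967) inequality states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence, with probability at least $e^{-q}$,
$$|\langle e(u),\zeta\rangle|\le\beta_s\sqrt{2L_s}\qquad\text{for all }s\le s^*\text{ and }u\in\mathcal U_s.\tag{12}$$
On the other hand, the Chernoff bound for the chi-square law gives $\mathbb P(|\zeta|^2\le e^{-6}q')\le e^{-5q'/2}<e^{-q}$. So some $\zeta$ satisfies both (12) and $|\zeta|^2>e^{-6}q/2$.

Put $\theta=\zeta/|\zeta|$. We have $L_s\le C\alpha(\log(2\alpha)+2^s)$. Summing along the chain, and bounding the remainder by (8), we obtain
$$\max_j|\langle e(\chi_j),\theta\rangle|\le\frac{C\sqrt I}q\sum_{s=0}^{s^*}\eta_s\sqrt{L_s}+\frac{\sqrt{2\iota}}q\le\frac{C\sqrt\iota}q\Big(\sqrt{\alpha\log(2\alpha)}+\sqrt{\alpha\iota}\,\log(2q)\Big).$$
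Some $\theta_j$ lies within $1/q$ of $\theta$ or $-\theta$. For this $j$, (8) gives $|\langle e(\chi_j),\theta\rangle|\ge\lambda/4-2\sqrt\iota/q$. This proves (6). $\Box$

**Proof of Theorem 2.3(iii).** Let $\mu_n'$ be the product of Lebesgue measure on $\mathbb R^D$ and the law of $V$, normalized so that $\mu_n'(B(0,h))=1$. For fixed $K$, the density of $\mu/\phi(h)$ with respect to $\mu_n'$ tends to $f(0)$ uniformly on $B(0,Kh)$.

*Step 1: one site produces errors in $D$ dimensions.* Write $(u,v)$ for a point of $\mathcal E$. Under $\mu_n'$ restricted to $B(0,h)$, the density of $u$ is proportional to $\mathbb P(\|V\|^2\le h^2-|u|^2)$. This density is rotation invariant. It is log-concave, because Gaussian measures are log-concave and the ball is convex.

Let $\varrho\in(0,h]$ be the $2/3$-quantile of $|u|$. Borell's (1974) lemma bounds the probability of $|u|>s\varrho$ by $2^{-s/2}$ for $s\ge1$. Consequently,
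$$\int_{B(0,h)}u_i^2\,d\mu_n'\le C\varrho^2/D\qquad(1\le i\le D).\tag{13}$$

The sections of $B(0,h)$ at fixed $v$ are Euclidean balls, and those of radius at least $\varrho$ carry mass at least $1/3$. Let $y\in\mathbb R^D$ satisfy $|y|=\varrho/(2\sqrt D)$. The ratio of the volumes of the unit balls of $\mathbb R^{D-1}$ and $\mathbb R^D$ is at most $\sqrt D$. So each such section shares at least half of its volume with its translate by $y$. Hence
$$a_n:=\mu_n'\big(B(0,h)\cap B(y,h)\big)\ge1/6,$$
and $a_n$ does not depend on the direction of $y$.

The reflection $(u,v)\mapsto(y-u,v)$ preserves this intersection and the measure $\mu_n'$. The integral of $u$ over the intersection is therefore $a_ny/2$. Put
$$W(u,v)=24\sqrt D\,\varrho^{-1}\,u\,\mathbf 1_{B(0,h)}(u,v).$$
For every unit vector $\omega\in\mathbb R^D$, we obtain
$$\int_{B(\varrho\omega/(2\sqrt D),\,h)}W\,d\mu_n'=6a_n\,\omega.\tag{14}$$
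By (13), the integral of the square of each coordinate of $W$ is bounded by a universal constant.

*Step 2: several sites.* Split $\mathbb R^q$ into $b=\lceil q/D\rceil$ orthogonal blocks $F_1,\dots,F_b$ of dimension at most $D$. Identify each block with a coordinate subspace of $\mathbb R^D$, with projection $\Pi_i$. Choose sites $z_1,\dots,z_b\in\mathbb R^D$ of norm $O(h)$, at mutual distances at least $5h$.

As centres, take the points $z_i+\varrho\omega/(2\sqrt D)$, where $\omega$ runs over a fixed finite $1/2$-net of the unit sphere of $F_i$. They belong to $\mathcal C$ for large $n$. Consider the $\mathbb R^q$-valued function
$$2\sqrt b\,\big(\Pi_iW(\cdot-z_i)\big)_{i\le b}.$$
Its squared norm in $L_2(\mu_n')$ is at most $Cbq$. By (14), its integral over the ball indexed by $(i,\omega)$ is $12a_n\sqrt b\,\omega\in F_i$. Let $w_S^n$ be its averages over the cells, taken to be zero on null cells. By Jensen's inequality, $\sum_S\mu_n'(A_S)|w_S^n|^2\le Cbq$.

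From any subsequence, extract one along which a pattern is attained, $a_n\to a\ge1/6$, and $w_S^n$ converges whenever $p_S>0$. For the other cells, $\mu_n'(A_S)w_S^n\to0$ by the Cauchy-Schwarz inequality. The limiting load has energy at most $Cf(0)bq$ and responses $12a\sqrt b\,\omega$.

Any unit vector $\theta$ has a component of norm at least $b^{-1/2}$ in some block. So one of the responses has inner product at least $1$ with $\theta$. Lemma 3.3(b) and the bound $b\le2\max\{1,q/D\}$ complete the proof. $\Box$

**Proof of Corollary 2.2.** When $q\lambda\log(2q)\le1$, the middle term of the minimum in Theorem 2.3(ii) is at most a universal multiple of each of the other two. With the upper bound in Theorem 2.3(i), this gives (a).

In Example 2, Theorem 2.3(iii) applies with $D=q$, where $U$ consists of the first $q$ Karhunen-Loève coordinates. Here $f(0)=1$, and $f_*>0$ does not depend on $q$. Together with Theorem 2.3(i), this gives (b). $\Box$
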